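\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lzero}{\mathcal{L}_0}
\newcommand{\Ugap}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Global $o(1/k^2)$ Merit Complexity of the Multi-objective Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Wang, and Hu showed that a regularized Newton method for convex multi-objective optimization reduces the Tanabe-type merit function at the rate $o(1/k^2)$, provided that the Hessians are Lipschitz continuous and the initial level set is compact. We give a short proof of this theorem, for the same algorithm and under the same assumptions. The regularization parameters satisfy the tail estimate $\sum_{j\ge k}\eta_j^3=o(\eta_k^2)$, and the rate follows by counting the iterations needed to halve them. The argument requires no limits of multipliers, no separation of the iterations into two types, and no nonlinear recursion. It also shows that the smallest stationarity measure up to iteration $k$ is $o(1/k^2)$.
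\end{abstract}

\section{Introduction}

This paper concerns the multi-objective problem
\begin{equation}\label{model}
    \min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)),
\end{equation}
in which $f_1,\dots,f_m:\R^n\to\R$ are convex functions of class $C^2$ whose Hessians share a Lipschitz constant $H>0$. Progress toward weak Pareto optimality is measured by the merit function of Tanabe, Fukuda, and Yamashita \cite{tanabe24},
\begin{equation}\label{eq:def_U}
    \Ugap(x):=\sup_{z\in\R^n}\min_{1\le i\le m}\{f_i(x)-f_i(z)\},
\end{equation}
which is the ordinary objective gap when $m=1$.

Among first-order methods for \eqref{model}, the steepest descent method of Fliege and Svaiter \cite{fliege2000} has an $\OO(k^{-1})$ rate \cite{fliege2019}, and acceleration gives an $\OO(k^{-2})$ merit rate \cite{tanabe2023}. On the second-order side, Fliege, Gra\~na Drummond, and Svaiter \cite{fliege09} defined a Newton direction through the maximum of the quadratic models. For a single objective, Mishchenko \cite{mishchenko} and Doikov and Nesterov \cite{doikov} found that shifting the Hessian by a multiple of the square root of the gradient norm reproduces the $\OO(k^{-2})$ rate of cubic regularization \cite{nesterov2006}.

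Wu, Wang, and Hu \cite{wu} combined the last two constructions and proved that the resulting iterates satisfy $\Ugap(x^k)=o(1/k^2)$ \cite[Theorem~3.8]{wu}. Theirs is the only proof of this theorem known to us, and it has two main parts. The first is a localization lemma, $\Ugap(x^k)=o(s_k)$, where $s_k$ is the stationarity measure at $x^k$. It is proved by showing that cluster points are weakly Pareto optimal, extracting a convergent subsequence of multipliers, and examining the support of the limit. The second part follows \cite{mishchenko}. The iterations are separated according to whether $s_{k+1}\ge s_k/4$, a nonlinear recursion is solved along one class, and a case analysis transfers the rate to the whole sequence. For $m=1$, Bergou, Kissami, Takeda, and Richt\'arik \cite[Theorem~2.11]{bergou} recently obtained the $\OO(k^{-2})$ bound without this separation, by means of Young's inequality and a Lyapunov function. That theorem treats neither the little-$o$ rate nor several objectives, which is where the localization lemma enters.

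The present paper contributes the following.
\begin{itemize}
    \item[{\rm (i)}] We prove the theorem of \cite{wu} with both parts removed. The point is to obtain the little-$o$ rate for the stationarity measure first, and to bring in $\Ugap$ only at the end, through a crude bound. Every objective pays for every step, so the remaining steps can be charged to the objective with the \emph{least} remaining decrease. That decrease is $o(s_k)$ directly by convexity, however the multipliers behave.

    \item[{\rm (ii)}] With no additional work, the proof gives the stronger conclusion
    \[
        \min_{0\le j\le k}s_j=o(1/k^2).
    \]
\end{itemize}

Several ingredients come from earlier work. The one-step estimates, which we prove again, are those of \cite[Lemmas~3.4 and~3.5]{wu} and go back to \cite{mishchenko}. We eliminate the step length between them as in \cite{doikov}, and we apply Young's inequality as in \cite{bergou}. Replacing a diameter by a distance that tends to zero is a known source of little-$o$ rates for first-order methods (see \cite[Section~1.3]{bertsekas} and \cite{lee}), and it is also the last step of \cite[Lemma~3.7]{wu}. Counting iterations between successive halvings is a standard device of complexity analysis.

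Section~\ref{sec:preliminaries} fixes the notation and records the elementary inequalities that we need. Section~\ref{sec:algorithm} states the method and proves the rate, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Notations}
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and $\dist(x,S):=\inf_{z\in S}\|x-z\|$. We put $\mathbb N:=\{0,1,\dots\}$, $[m]:=\{1,\dots,m\}$, and
\[
    \Delta_m:=\Big\{\lambda\in[0,\infty)^m:\ \sum_{i=1}^m\lambda_i=1\Big\}.
\]
An inequality between vectors, strict or not, is required to hold in every component.

\subsection{Basic properties and Pareto optimality}
The only result that we quote is the usual pair of Taylor bounds for a function with an $H$-Lipschitz Hessian \cite[Lemma~1]{nesterov2006}. To state it, let
\[
    q_i(d;x):=\langle\nabla f_i(x),d\rangle+\frac12 d^\top\nabla^2f_i(x)d,\qquad i\in[m].
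\]

\begin{lemma}\label{lem:taylor}
Let $x,d\in\R^n$ and $i\in[m]$. Then
\begin{gather}
    f_i(x+d)\le f_i(x)+q_i(d;x)+\frac H6\|d\|^3,\label{eq:taylor_f}\\
    \|\nabla f_i(x+d)-\nabla f_i(x)-\nabla^2f_i(x)d\|\le\frac H2\|d\|^2.\label{eq:taylor_g}
\end{gather}
\end{lemma}

We call $x$ \emph{weakly Pareto optimal} when no $z\in\R^n$ satisfies $F(z)<F(x)$. The stationarity measure is
\begin{equation}\label{eq:def_s}
    s(x):=\min_{\lambda\in\Delta_m}\Big\|\sum_{i=1}^m\lambda_i\nabla f_i(x)\Big\|.
\end{equation}
It limits the amount by which all objectives can be improved at once.

\begin{lemma}\label{lem:convex}
All $x,z\in\R^n$ satisfy
\[
    \min_{i\in[m]}\{f_i(x)-f_i(z)\}\le\min_{i\in[m]}\langle\nabla f_i(x),x-z\rangle\le s(x)\|x-z\|.
\]
\end{lemma}

\begin{proof}
The first inequality is convexity. If $\lambda$ attains the minimum in \eqref{eq:def_s}, the middle term is at most the average $\langle\sum_i\lambda_i\nabla f_i(x),x-z\rangle$, and the Cauchy--Schwarz inequality gives the second.
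\end{proof}

\section{Multi-objective Regularized Newton Method}\label{sec:algorithm}

Algorithm~\ref{algo} is the method of \cite{wu}.

\begin{algorithm}[H]
\caption{The regularized Newton method of Wu, Wang, and Hu}
\label{algo}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$.
\For{$k=0,1,2,\dots$}
    \State Put $s_k:=s(x^k)$ and $\eta_k:=2\sqrt{Hs_k}$. If $s_k=0$, terminate with output $x^k$.
    \State Put $x^{k+1}:=x^k+d^k$, where
    \begin{equation}\label{eq:subproblem}
        d^k:=\argmin_{d\in\R^n}\Big\{\max_{i\in[m]}q_i(d;x^k)+\frac{\eta_k}{2}\|d\|^2\Big\}.
    \end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

For $s_k>0$ the objective in \eqref{eq:subproblem} is strongly convex, so $d^k$ exists and is unique. We work under the hypothesis made in \cite{wu}.

\begin{assumption}\label{as:compact}
The set $\Lzero:=\{x\in\R^n:\ F(x)\le F(x^0)\}$ is compact. Its diameter is denoted by $D_0$.
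\end{assumption}

All that we need to know about the merit function is the following form of \cite[Proposition~3.2(ii)]{wu}.

\begin{proposition}\label{prop:merit}
Under Assumption~\ref{as:compact}, if $x\in\Lzero$ and $F(y)\le F(x)$, then $0\le\Ugap(y)\le D_0\,s(x)$.
\end{proposition}

\begin{proof}
In the supremum defining $\Ugap(y)$, the choice $z=y$ gives $0$, so only points with $F(z)\le F(y)$ matter. They lie in $\Lzero$, and for them Lemma~\ref{lem:convex} gives
\[
    \min_{i\in[m]}\{f_i(y)-f_i(z)\}\le\min_{i\in[m]}\{f_i(x)-f_i(z)\}\le D_0\,s(x).\qedhere
\]
\end{proof}

The next lemma condenses one iteration into a single inequality.

\begin{lemma}\label{lem:step}
Whenever $s_k>0$,
\begin{equation}\label{eq:step}
    \eta_{k+1}^4\le 60H^2\,\eta_k\bigl(f_i(x^k)-f_i(x^{k+1})\bigr),\qquad\forall i\in[m].
\end{equation}
In particular, $F(x^{k+1})\le F(x^k)$, and all iterates belong to $\Lzero$.
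\end{lemma}

\begin{proof}
Write $r_k:=\|d^k\|$ and $\phi_i(d):=q_i(d;x^k)+\frac{\eta_k}{2}\|d\|^2$, so that $d^k$ minimizes $\max_i\phi_i$. Comparison with $d=0$ shows that $\phi_i(d^k)\le0$ for all $i$. Since the Hessians are positive semidefinite, this and Lemma~\ref{lem:convex} yield
\[
    \frac{\eta_k}{2}r_k^2\le\min_{i\in[m]}\langle\nabla f_i(x^k),-d^k\rangle\le s_kr_k=\frac{\eta_k^2}{4H}r_k,
\]
whence $Hr_k\le\eta_k/2$. Then \eqref{eq:taylor_f} and $\phi_i(d^k)\le0$ give
\begin{equation}\label{eq:descent}
    f_i(x^k)-f_i(x^{k+1})\ge\frac{\eta_k}{2}r_k^2-\frac H6r_k^3\ge\frac5{12}\eta_kr_k^2,\qquad\forall i\in[m].
\end{equation}

The origin lies in the convex hull of the vectors $\nabla\phi_i(d^k)$, for otherwise strict separation would provide a direction along which every $\phi_i$ decreases from $d^k$. Thus some $\alpha\in\Delta_m$ satisfies $\sum_i\alpha_i\bigl(\nabla f_i(x^k)+\nabla^2f_i(x^k)d^k\bigr)=-\eta_kd^k$, and \eqref{eq:taylor_g} gives
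\[
    s_{k+1}\le\Big\|\sum_{i=1}^m\alpha_i\nabla f_i(x^{k+1})\Big\|\le\eta_kr_k+\frac H2r_k^2\le\frac54\eta_kr_k.
\]
Hence $\eta_{k+1}^4=16H^2s_{k+1}^2\le25H^2\eta_k^2r_k^2$, and \eqref{eq:step} follows from \eqref{eq:descent}.
\end{proof}

The left-hand side of \eqref{eq:step} does not depend on $i$. We may therefore sum over the iterations first and choose the objective afterwards, which produces the key estimate.

\begin{lemma}\label{lem:tail}
Let Assumption~\ref{as:compact} hold, and suppose that Algorithm~\ref{algo} never terminates. Then $\eta_k\to0$ and
\begin{equation}\label{eq:tail}
    \sum_{j=k}^\infty\eta_j^3=o(\eta_k^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of cluster points of $\{x^k\}$. The sequence is bounded, so each of its subsequences has a cluster point. Therefore $\Omega\ne\varnothing$ and $\dist(x^k,\Omega)\to0$. Fix $z\in\Omega$. By descent and continuity, $F(z)\le F(x^N)$ for all $N$.

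Raise \eqref{eq:step} to the power $3/4$ and use Young's inequality $a^{1/4}b^{3/4}\le\frac14a+\frac34b$ with $a=\eta_j^3$. This gives
\[
    \eta_{j+1}^3\le\frac14\eta_j^3+45H^2\bigl(f_i(x^j)-f_i(x^{j+1})\bigr),\qquad\forall j\in\mathbb N,\ i\in[m].
\]
Summing over $j=k,\dots,N-1$ and collecting the cubes on the left, we obtain
\[
    \frac34\sum_{j=k}^N\eta_j^3\le\eta_k^3+45H^2\bigl(f_i(x^k)-f_i(z)\bigr),\qquad\forall i\in[m].
\]
By Lemma~\ref{lem:convex}, some $i$ satisfies $f_i(x^k)-f_i(z)\le s_k\|x^k-z\|=\eta_k^2\|x^k-z\|/(4H)$. We use this $i$, let $N\to\infty$, and take the infimum over $z\in\Omega$ to get
\[
    \sum_{j=k}^\infty\eta_j^3\le\Big(\frac43\eta_k+15H\dist(x^k,\Omega)\Big)\eta_k^2.
\]
In particular the series converges, so $\eta_k\to0$. The factor in parentheses thus tends to zero, which is \eqref{eq:tail}.
\end{proof}

It remains to count iterations.

\begin{theorem}[Global $o(1/k^2)$ rate]\label{th:main}
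Let Assumption~\ref{as:compact} hold. Either Algorithm~\ref{algo} terminates at a weakly Pareto optimal point, or it generates an infinite sequence with
\[
    0\le\Ugap(x^k)\le D_0\min_{0\le j\le k}s_j=o(1/k^2).
\]
\end{theorem}

\begin{proof}
If the algorithm terminates at $x^k$, then $s(x^k)=0$, and Lemma~\ref{lem:convex} excludes any $z$ with $F(z)<F(x^k)$. Suppose that it never terminates. The two inequalities follow from Proposition~\ref{prop:merit}, because $F(x^k)\le F(x^j)\le F(x^0)$ for $j\le k$.

For $p\in\mathbb N$, let $k_p$ be the first index $k$ with $\eta_k\le2^{-p}$. Since $0<\eta_k\to0$, these indices exist, are nondecreasing in $p$, and tend to infinity. Every $j<k_{p+1}$ has $\eta_j>2^{-(p+1)}$, so \eqref{eq:tail} gives
\[
    (k_{p+1}-k_p)\,8^{-(p+1)}\le\sum_{j=k_p}^\infty\eta_j^3=o(4^{-p}),\qquad p\to\infty.
\]
Thus $k_{p+1}-k_p=o(2^p)$. Adding these increments and using $\sum_{t<p}2^t<2^p$, we find $k_p=o(2^p)$.

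Given $k\ge k_0$, take the $p$ for which $k_p\le k<k_{p+1}$. Then $p\to\infty$ as $k\to\infty$, and
\[
    k^2\min_{0\le j\le k}s_j\le k_{p+1}^2\,\frac{\eta_{k_p}^2}{4H}\le\frac1H\Big(\frac{k_{p+1}}{2^{p+1}}\Big)^2\to0.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains both assertions of \cite[Theorem~3.8]{wu}. For $m=1$ it also says that $\min_{j\le k}\|\nabla f_1(x^j)\|=o(1/k^2)$. This is a little-$o$ counterpart of the $\OO(k^{-2})$ gradient bound in \cite[Section~4]{doikov}, where the regularization rule has a different constant.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the $o(1/k^2)$ merit rate of the multi-objective regularized Newton method from the one-step inequality \eqref{eq:step}. Summing it for the objective with the least remaining decrease gives the tail estimate \eqref{eq:tail}, and a halving count turns this estimate into a rate for the best stationarity measure and hence for the merit function. The bi-objective examples of \cite[Section~4]{wu}, which our proof does not use, show that the exponent $2$ in the merit rate cannot be replaced by a larger one valid for all problems.

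\end{document}
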